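\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cas}{cas}

\begin{document}
\title{Minimax Rates for Learning Group-Invariant Barron Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much group invariance reduces the generalization error of two-layer networks on Barron targets. The bound of Yang and Zhu shows a gain in the approximation error only. For their estimator, their activations and an arbitrary input distribution, we prove that a finite group $G$ multiplies both the effective width and the effective sample size by $|G|$. With $M$ samples in dimension $d$, the squared error is $(|G|M)^{-(d+3)/(2d+3)}$ once $M$ exceeds a power of $|G|$ depending on $d$. There is no logarithmic factor, the constant is polynomial in $d$, and a matching minimax lower bound holds for every non-affine activation in the class. For input densities bounded above and below on the ball, we find the minimax rate for every compact group and every sample size, with constants independent of the group. The formula shows that the gain can saturate, and that small orbits can change the exponent.
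\end{abstract}

\section{Introduction}
Two-layer networks learn Barron functions at rates that do not degenerate as the input dimension grows \cite{barron,bach,emw}. Many targets in applications are also symmetric, and the simplest way to use a symmetry is to average the network over the group. We ask how many samples this saves.

For kernel methods the question is well understood. Mei et al.~\cite{mmm} and Bietti et al.~\cite{bvb} quantify the saving on spheres, and Tahmasebi and Jegelka~\cite{tj} show on compact manifolds that a finite group multiplies the effective sample size. These arguments rest on the spectrum of a fixed kernel. For networks, Siegel et al.~\cite{shl} prove approximation rates for equivariant architectures. The closest work is that of Yang and Zhu~\cite{yz}, who analyze regularized least squares over group-averaged two-layer networks. Their approximation term improves by a factor $\delta_{G,\Gamma,\sigma}\le1$, which may equal one, and their estimation term does not depend on the group.

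We show that the estimation error also improves, with no assumption on the input distribution. Let $m$ be the width and $M$ the sample size. For a target of bounded norm, the estimator of \cite{yz} has squared error at most
\[
C_\sigma\,d^{C}\Big[(q_m m)^{-\frac{d+3}{d}}+(q_MM)^{-\frac{d+3}{2d+3}}\Big],
\qquad q_k:=\min\{|G|,\,k^{c_0/d^3}\},
\]
where $C$ and $c_0>0$ are absolute constants (Theorem~\ref{thm:gen}). When $q_M=|G|$, no estimator improves the second term by more than a polynomial in $d$ (Theorem~\ref{thm:lower}).

When the group is large relative to the sample, its order no longer determines the error. For inputs with a density bounded above and below on the ball, we prove that the minimax rate is an explicit function $\cR_G(M)$ of the orbits of $G$, uniformly over all compact $G\subset O(d)$ (Theorems~\ref{thm:dens} and~\ref{thm:lower}). Section~\ref{sec:ex} evaluates it in examples.

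\section{Optimal learning of group-invariant Barron functions}

\subsection{Background and setting}
Let $d\ge2$, let $\Omega\subset[-1,1]^d$ be a Borel set spanning $\R^d$, and let $G\subset\mathrm{GL}(d)$ be a compact group preserving $\Omega$. Thus $|G|\le\infty$ counts distinct transformations. We write $dg$ and $\PP_g$ for the Haar probability measure, and $\cG f(x)=\int f(gx)\,dg$. The next assumption and definition come from \cite{yz}, where $G$ is finite.

\begin{assumption}\label{as:act}
There is $\gamma\ge1$ such that $\sigma$ is a uniform limit on $\R$ of finite sums $\sum_k\bar a_k\relu(\bar w_ky+\bar b_k)$ with $\sum_k|\bar a_k|(|\bar w_k|+|\bar b_k|)\le\gamma$.
\end{assumption}
Examples include ReLU, sigmoid, tanh, SiLU and GELU \cite{lmw,yz}.

\begin{definition}[Barron norm]
For a family $\Gamma$ of probability measures on $\R^{d+2}$, let
\[
\|f\|_{\mathcal B_\Gamma}^2=\inf\Big\{\E_\rho\,a^2(\|w\|_1+|b|+1)^2:\ \rho\in\Gamma,\ f(x)=\E_\rho\,a\sigma(w\cdot x+b)\text{ on }\Omega\Big\}.
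\]
\end{definition}
Assumption~\ref{as:act} is in force throughout. The target $f_*$ is $G$-invariant, and $B:=1+\|f_*\|_{\mathcal B_\Gamma}<\infty$. For $\Theta=(a_i,w_i,b_i)_{i=1}^m$, the network and its norm are
\[
f_m^G(x;\Theta)=\frac1m\sum_{i=1}^ma_i\int\sigma(w_i\cdot gx+b_i)\,dg,\qquad
\|\Theta\|_\cP^2=\frac1m\sum_{i=1}^ma_i^2(\|w_i\|_1+|b_i|+1)^2 .
\]

\begin{assumption}\label{as:noise}
The data $(x_j,y_j)_{j=1}^M$ are i.i.d., with $x_j\sim\mu$ on $\Omega$, $y_j=f_*(x_j)+\varepsilon_j$, and $\E[e^{s\varepsilon_j}\mid x_j]\le e^{s^2/2}$ for all $s\in\R$.
\end{assumption}
By Hoeffding's lemma this includes the centered noise with $|\varepsilon_j|<1$ used in \cite{yz}. Our estimator is $\hat f=f_m^G(\cdot;\hat\Theta)$, where $\hat\Theta$ is any parameter with
\begin{equation}\label{eq:est}
J_\lambda(\hat\Theta)\le\inf_\Theta J_\lambda(\Theta)+\lambda,\qquad
J_\lambda(\Theta)=\frac1M\sum_{j=1}^M\big(f_m^G(x_j;\Theta)-y_j\big)^2+\lambda\big(\|\Theta\|_\cP^2+1\big).
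\end{equation}
This includes the exact minimizer studied in \cite{yz}.

Up to logarithms, the generalization bound of \cite{yz} has order
\[
\delta_{G,\Gamma,\sigma}/m+\lambda+(1+\tau_0/\lambda)M^{-1/2},
\]
where $\tau_0$ is the noise variance. For $\tau_0>0$ this is at best $M^{-1/4}$. More is known for ReLU without symmetry. Parhi and Nowak~\cite{pn} and Yang and Zhou~\cite{yzhou} obtain the minimax rate $M^{-(d+3)/(2d+3)}$ up to logarithms, and Li et al.~\cite{lls} extend it to powers of ReLU and sub-Gaussian noise, again with a logarithm. Their constants depend on $d$ in an unspecified way. Liu et al.~\cite{ldc} control the dependence on $d$ at the slower rate $M^{-(d+2)/(2d+2)}$. Even for the trivial group, Theorem~\ref{thm:gen} improves on these bounds for the Barron space, since it has the optimal exponent, no logarithm and a polynomial constant at once. It also gives the fast rate for general activations, which \cite{yz} lists as open.

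\paragraph{Notation.} The letters $C,c$ denote positive absolute constants that may change from line to line. Constants in $\lesssim$ and $\asymp$ may depend on $d$, on a density bound $\kappa$, and in Section~\ref{sec:lower} on $\sigma$. They never depend on $G$. Let $\BB$ and $\Sp$ be the closed Euclidean unit ball and the unit sphere. Let $dw$ be the uniform probability on $\Sp$, and $\vol$ the Lebesgue measure scaled so that $\vol(\BB)=1$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and $\|\cdot\|_M$ when $\nu$ is the empirical measure $\mu_M$.

\paragraph{Reduction to orthogonal actions.} The minimal-volume ellipsoid $\mathsf A\BB$ containing $\overline{\mathrm{conv}}(\pm\Omega)$ is unique, hence $G$-invariant. By John's theorem it lies in $\sqrt d\,[-1,1]^d$, so $|\mathsf A^\top w|\le\sqrt d\|w\|_1$. In the proofs we use the coordinates $\mathsf A^{-1}x$, in which $G\subset O(d)$ and $\Omega\subset\BB$.

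Give $P=\Sp\times[-1,1]$ the maximum metric, the measure $dw\,db/2$, and the action $g(w,b)=(gw,b)$. For $\theta=(w,b)\in P$ put
\[
\theta(x)=w\cdot x+b,\qquad \phi_\theta=\cG\relu(\theta(\cdot)).
\]
Let $\cK\subset C(\BB)$ be the closed convex hull of the functions $\pm\phi_\theta$, with gauge $\|\cdot\|_\cK$. Its elements are bounded by $2$, and $1=\frac12(\phi_{(w,1)}+\phi_{(-w,1)})\in\cK$. By homogeneity, $\|\cG\relu(w\cdot x+b)\|_\cK\le|w|+|b|$ for all $(w,b)\in\R^{d+1}$.

Let $\mathcal D$ consist of the averaged $\sigma$-neurons divided by $\pm(\|w\|_1+|b|+1)$, with $w$ the weight in the original coordinates. Put $\Lambda=\gamma\sqrt d$, and extend $f_*$ to $\BB$ by averaging a nearly optimal representation over $G$. Assumption~\ref{as:act} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:hull}
\mathcal D\subset\Lambda\cK,\qquad f_*\in B\,\overline{\mathrm{conv}}\,\mathcal D,\qquad \|f_m^G(\cdot;\Theta)\|_\cK\le\Lambda\|\Theta\|_\cP .
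\end{equation}

\paragraph{Orbits.} Separation of points always refers to $\dist_G(y,z)=\min_g\dist(gy,z)$. For $R\ge1$, an $\eta$-separated set has at most $(CR)^d$ points within $\dist_G$-distance $R\eta$ of a given point. Define
\[
p(y,\eta)=\PP_g(|gy-y|\le\eta).
\]
This function is $G$-invariant in $y$, and for $R\ge1$,
\begin{equation}\label{eq:p}
\begin{gathered}
\PP_g(|gy-z|\le\eta)\le p(y,2\eta),\qquad p(y,R\eta)\le(CR)^dp(y,\eta),\\
p(y',\eta)\le p(y,\eta+2|y-y'|).
\end{gathered}
\end{equation}
The first bound follows by translating the event in $G$. The second follows from the first by covering, and the third is the triangle inequality.

\subsection{Approximation error}

\begin{theorem}\label{thm:app}
There is an absolute constant $c_0>0$ such that the following holds with $q_m=\min\{|G|,m^{c_0/d^3}\}$. For every probability measure $\nu$ on $\Omega$ and every $m\ge1$, some $\Theta$ satisfies
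\[
\|f_*-f_m^G(\cdot;\Theta)\|_\nu^2\le d^C\gamma^2B^2(q_mm)^{-\frac{d+3}d},\qquad\|\Theta\|_\cP^2\le2B^2 .
\]
\end{theorem}
For ReLU and the trivial group this exponent is known \cite{bach,sx,siegel}. We derive the theorem from a decomposition of the neurons that will also control the estimation error.

\begin{definition}[Admissible pair]
Let $n\ge1$ and $t>0$. The pair $(n,t)$ is \emph{admissible} for $\nu$ if there are a space $V$ and countably many spaces $E_i$ of bounded Borel $G$-invariant functions, and weights $\ell_i\ge\max\{1,\dim E_i\}$, such that
\[
\dim V\le n,\qquad\sum_ie^{-\ell_i}\le n,
\]
and every $\phi_\theta$, $\theta\in P$, can be written in $L^2(\nu)$ as
\[
\phi_\theta=v+\sum_i\Delta_i,\qquad v\in V,\quad\Delta_i\in V+E_i,\quad\sum_i\sqrt{\ell_i}\,\|\Delta_i\|_\nu\le t .
\]
\end{definition}

The first lemma repeatedly discards a fixed fraction of the neurons, following the scheme of Matou\v sek~\cite{mat} and Siegel~\cite{siegel}.

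\begin{lemma}\label{lem:sparse}
If $(n,t)$ is admissible for $\nu$ and $m\ge64n$, then some $\Theta$ with $\|\Theta\|_\cP^2\le2B^2$ satisfies $\|f_*-f_m^G(\cdot;\Theta)\|_\nu^2\le C\Lambda^2B^2t^2/m$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $V$ and put $t'=\Lambda t$. By \eqref{eq:hull}, $\|f-\Pi f\|_\nu\le t'$ for $f\in\mathcal D$, and $f_*/B$ is within $t'/\sqrt m$ of a convex combination $\sum_{i=1}^Kc_if_i$ with $f_i\in\mathcal D$.

Suppose $K>m/2$. Let $I$ index the $\lceil K/2\rceil$ smallest weights, each of which is at most $2/K$. The map $Tz=\sum_{i\in I}z_ic_i(f_i-\Pi f_i)$ has squared Hilbert--Schmidt norm at most $2t'^2/K$. So at most $K/8$ of its singular values exceed $4t'/K$. Consider the vectors $z\in\R^I$ that are orthogonal to the corresponding singular vectors and satisfy $\sum z_ic_i=0$ and $\sum z_ic_i\Pi f_i=0$. They form a space of dimension at least $K/2-K/8-n-1\ge K/4$.

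An extreme point $z$ of the intersection of this space with $[-1,1]^I$ has at least $K/4$ coordinates equal to $\pm1$. After a change of sign, at least $K/8$ of them equal $-1$. Replacing $c_i$ by $c_i(1+z_i)$ for $i\in I$ gives a convex combination of at most $7K/8$ terms, and changes the function by $\|Tz\|_\nu\le4t'/\sqrt K$. Repeat until at most $m/2$ terms remain. The errors form a geometric series with sum at most $Ct'/\sqrt m$.

Finally, split the $i$th term into $\lceil c_im/2\rceil$ equal parts. This gives at most $m$ weights, each at most $2/m$, with sum $1$. Padding with zero neurons yields $\|\Theta\|_\cP^2\le mB^2\cdot2/m$.
\end{proof}

We also need a bound on the Radon transform. Let a measure of mass at most one have density $\rho$ with respect to $\vol$, and let $\mathsf R\rho(w,\cdot)$ be the Lebesgue density of its image under $x\mapsto w\cdot x$. Dann et al.~\cite[Theorem~1.3]{dpp} prove that $\iint(\mathsf R\rho)^{d+1}ds\,dw\le c_d\|\rho\|_\infty$, with a constant attained at $\rho=\one_\BB$. Since $\mathsf R\one_\BB\le\sqrt d$, this gives
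\begin{equation}\label{eq:radon}
\int_\Sp\int_\R\mathsf R\rho(w,s)^{d+1}\,ds\,dw\le d^{d/2}\|\rho\|_\infty .
\end{equation}

\begin{proposition}\label{prop:free}
There is an absolute constant $c_1\in(0,1]$ with the following property. If $n\ge1$ and $1\le q\le\min\{|G|,n^{c_1/d^3}\}$, then
\[
\big(n,\ d^Cq^{-1/2}(qn)^{-3/(2d)}\big)
\]
is admissible for every probability measure $\nu$ on $\BB$.
\end{proposition}
\begin{proof}
Averaging $\nu$ over $G$ does not change the norms of invariant functions, so assume that $\nu$ is invariant. At the cost of a constant, assume $q=1$ or $q\ge2$. Let $C_0$ be a large absolute constant. We first show that for $0<h\le q^{-C_0d^2}$,
\begin{equation}\label{eq:hclaim}
\big(d^{C_1d}h^{-d}/q,\ C\sqrt d\,t\big)\text{ is admissible},\qquad t:=h^{3/2}q^{-1/2},
\end{equation}
with $C_1$ absolute. Put $h_l=2^{-l}h$. Call $l\ge0$ \emph{coarse} if $2^l<q^{2d+4}$, and \emph{fine} otherwise. If $q=1$, every level is fine. We choose $C_0$ so that, for the absolute constants $C$ occurring below,
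\begin{equation}\label{eq:coarse}
C^d\,2^{l(d+1)}q^3\sqrt h\le1\qquad\text{for coarse }l .
\end{equation}

\emph{Step 1: counting orbits.} We have $\PP_g(\|g-I\|\le\epsilon)\le\max\{1/|G|,C\epsilon\}$ in operator norm. Indeed, if this set contains some $g\ne I$, an eigenvalue of $g$ other than $1$ shows that $g$ has at least $c/\epsilon$ powers at mutual distance greater than $2\epsilon$. The corresponding translates of the set are disjoint. The set $\{\|g+I\|\le\epsilon\}$ lies in a translate of $\{\|g-I\|\le2\epsilon\}$. Hence $G_0=\{g:\min_\pm\|g\pm I\|\le1/q\}$ has measure at most $C/q$.

For $g\notin G_0$, the points $y$ with $\min_\pm|gy\pm y|\le\sqrt h$ lie in two central slabs of half-width $q\sqrt h$. By Fubini's theorem and Markov's inequality,
\begin{equation}\label{eq:reg}
\PP_g\big(\min\nolimits_\pm|gy\pm y|\le\sqrt h\big)\le C/q
\end{equation}
outside a set of measure at most $C^dq^2\sqrt h$, both in $2\BB$ and in $\Sp$. Call $y$ \emph{regular} if \eqref{eq:reg} holds, and call $(w,b)\in P$ regular if $w$ is.

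Let $Y$ be an $h_l$-separated subset of $\BB$ or of $P$, and let $v(Y)$ be the measure of the open $h_l/2$-neighborhood of $GY$. The function $z\mapsto\sum_{y\in Y}\PP_g(\dist(gz,y)<h_l/2)$ has integral at least $|Y|(ch_l)^d$. At each $z$ at most one term is nonzero. By \eqref{eq:p}, that term is at most $C/q$ when $z$ is regular. Therefore
\begin{equation}\label{eq:count}
|Y|\le C^dh_l^{-d}\min\big\{v(Y),\ v(Y)/q+q^2\sqrt h\big\}.
\end{equation}
Put $a_l=1$ for coarse $l$ and $a_l=q^{d+1}$ for fine $l$. Using \eqref{eq:coarse} in the first case and $2^{l/2}\ge q^{d+2}$ in the second, we obtain
\begin{equation}\label{eq:count2}
v(Y)\le d^{Cd}a_l2^{-l(d+1)}\quad\Longrightarrow\quad|Y|\le d^{Cd}\,2^{-l/2}h^{-d}/q .
\end{equation}

\emph{Step 2: partitioning the inputs.} We refine where $\nu$ is concentrated, in the manner of Birman and Solomyak~\cite{bs}. Let $\Omega_k$ be the set of $x\in\BB$ for which $k\ge0$ is the least integer with $\nu(x+h_k\BB)\le2^kh^d$. These sets form a finite invariant Borel partition of $\BB$. Let $Y_k$ be a maximal $h_k$-separated subset of $\Omega_k$.

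If $k\ge1$ and $z$ is within $h_k/2$ of $\Omega_k$, then $\nu(z+3h_k\BB)>2^{k-1}h^d$. The left side has $\vol$-integral $(3h_k)^d$, so $v(Y_k)\le C^d2^{-k(d+1)}$. This also holds for $k=0$. Thus \eqref{eq:count2} applies to $Y_k$.

On $\Omega_k$ choose Borel maps $y(x)\in Y_k$ and $s(x)\in Gx$, constant on orbits, with $|s(x)-y(x)|\le h_k$. For instance, take the first possible $y$ and the lexicographically least possible $s$. Let $V_k$ be the space of functions supported on $\Omega_k$ that are affine in $s(x)$ on each level set of $y(\cdot)$. Then $\sum_k\dim V_k\le(d+1)\sum_k|Y_k|\le d^{Cd}h^{-d}/q$. We will use the inequality
\begin{equation}\label{eq:lin}
\big|\relu(a)-a\one\{a'>0\}\big|\le\eta\one\{|a|\le\eta\}\qquad\text{if }|a-a'|\le\eta .
\end{equation}
Write $S(\theta,\eta)=\{x\in\BB:|\theta(x)|\le\eta\}$ and define
\[
v_{k,\theta}(x)=\one_{\Omega_k}(x)\int\theta(gs(x))\one\{\theta(gy(x))>0\}\,dg .
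\]
Then $v_{k,\theta}\in V_k$, and \eqref{eq:lin} gives $|\phi_\theta-v_{k,\theta}|\le h_k\cG\one_{S(\theta,h_k)}$ on $\Omega_k$.

\emph{Step 3: discretizing the parameters.} Let $W_l$ be a maximal $h_l$-separated subset of $P$. By \eqref{eq:count} and \eqref{eq:coarse}, $|W_l|\le C^dh_l^{-d}/q$. Given $\theta$, choose $z_l\in W_l$ and $g\in G$ with $\dist(g\theta,z_l)\le h_l$, and set
\[
T_l\theta=\cG\big[(g\theta)(\cdot)\one\{z_l(\cdot)>0\}\big].
\]
This function lies in a space $F_{z_l}$ of dimension at most $d+1$ that depends only on $z_l$. By \eqref{eq:lin}, $|\phi_\theta-T_l\theta|\le2h_l\cG\one_{S(\theta,2h_l)}$. Put $\Delta_{k,k}=\one_{\Omega_k}T_k\theta-v_{k,\theta}$, and $\Delta_{k,l}=\one_{\Omega_k}(T_l\theta-T_{l-1}\theta)$ for $l>k$. Then
\begin{equation}\label{eq:chain}
\phi_\theta=\sum_kv_{k,\theta}+\sum_{k\le l}\Delta_{k,l},\qquad|\Delta_{k,l}|\le6h_l\one_{\Omega_k}\cG\one_{S(\theta,2h_k)} .
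\end{equation}
Give $\Delta_{k,l}$ the index $i=(k,l,z_l,z_{l-1})$, with $z_{-1}=z_0$, and let $E_i=\one_{\Omega_k}(F_{z_l}+F_{z_{l-1}})$. Then $\Delta_{k,l}\in V_k+E_i$. Each $z_l$ occurs with at most $C^d$ values of $z_{l-1}$. Call $i$ \emph{heavy} if it occurs for some $\theta$ with $\|\Delta_{k,l}\|_\nu>6t2^{-l/2}$.

\emph{Step 4: few indices are heavy.} Fix $k\le l$. Put
\[
\nu_k=\nu|_{\Omega_k},\qquad S_\theta=S(\theta,5h_k),\qquad e(\theta)=\|\cG\one_{S_\theta}\|_{\nu_k}^2=\int\nu_k(S_\theta\cap S_{g\theta})\,dg .
\]
Let $Y$ be the set of points $z_l$ that occur in heavy indices with this $(k,l)$. Suppose $\theta$ witnesses $z_l\in Y$ and $\dist_G(\theta',z_l)<h_l/2$. Then $S(\theta,2h_k)\subset S_{g\theta'}$ for some $g$. By \eqref{eq:chain}, $v(Y)$ is therefore at most the measure of
\[
\mathcal H=\{\theta'\in P:\ e(\theta')>2^{k+l}h_k/q\}.
\]

A ball of radius $h_k/2$ that meets $\Omega_k$ has $\nu$-mass at most $2^kh^d$. So the convolution of $\nu_k$ with the uniform law on $\frac12h_k\BB$ has a density $\rho_k\le2^d2^{k(d+1)}$, supported in $2\BB$. For $\theta=(w,b)$ we have $\nu_k(S_\theta)\le\int_{|s+b|\le6h_k}\mathsf R\rho_k(w,s)\,ds$. Jensen's inequality and \eqref{eq:radon} give
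\begin{equation}\label{eq:moment}
\int_P\big(\nu_k(S_\theta)/h_k\big)^{d+1}d\theta\le d^{Cd}2^{k(d+1)} .
\end{equation}
If $l$ is fine, we use $e(\theta)\le\nu_k(S_\theta)$. By \eqref{eq:moment}, $\mathcal H$ has measure at most $d^{Cd}q^{d+1}2^{-l(d+1)}$.

If $l$ is coarse, then so is $k$. When $\min_\pm|gw\pm w|>\sqrt h$, the angle between $w$ and $gw$ has sine at least $\sqrt h/2$. Two slabs of half-width $6h_k$ with these normals meet inside $2\BB$ in volume at most $C^dh_k^2/\sqrt h\le C^dh_k\sqrt h$. For regular $\theta$, the bound on $\rho_k$ together with \eqref{eq:reg} and \eqref{eq:coarse} now gives
\[
e(\theta)\le\frac Cq\nu_k(S_\theta)+C^d2^{k(d+1)}h_k\sqrt h\le\frac Cq\nu_k(S_\theta)+\frac{h_k}{2q}.
\]
So the regular points of $\mathcal H$ satisfy $\nu_k(S_\theta)\ge c2^{k+l}h_k$, and by \eqref{eq:moment} they have measure at most $d^{Cd}2^{-l(d+1)}$. By \eqref{eq:coarse}, the irregular points have measure at most $2^{-l(d+1)}$.

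In both cases \eqref{eq:count2} applies to $Y$. Summing over $k\le l$, there are at most $d^{Cd}h^{-d}/q$ heavy indices.

\emph{Step 5: conclusion.} Let $V$ be the sum of all $V_k$ and all heavy $E_i$, and let $\ell_i=4d(l+1)$. Then $\dim V\le d^{Cd}h^{-d}/q$, and the bound on $|W_l|$ gives $\sum e^{-\ell_i}\le C^dh^{-d}/q$. The heavy terms of \eqref{eq:chain} lie in $V$. The others satisfy
\[
\sum_i\sqrt{\ell_i}\|\Delta_i\|_\nu\le12\sqrt d\,t\sum_l(l+1)^{3/2}2^{-l/2}.
\]
This proves \eqref{eq:hclaim}.

If $n\ge d^{2C_1d}$, take $h=d^{C_1}(qn)^{-1/d}\le n^{-1/(2d)}$. This choice is allowed when $c_1=1/(2C_0)$, and it gives the proposition. If $n<d^{2C_1d}$, then $q^{1/2}(qn)^{3/(2d)}\le d^C$, so it suffices to show that $(1,C\sqrt d)$ is admissible. For this take $h=q=1$ in Step~3, $V=0$, $E_i=F_{z_l}+F_{z_{l-1}}$ and $\Delta_l=T_l\theta-T_{l-1}\theta$, with $T_{-1}\theta=0$. Level $l$ has at most $C^d2^{ld}$ indices and $|\Delta_l|\le6\cdot2^{-l}$. The weights $\ell_i=Cd(l+1)$ with $C$ large then suffice.
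\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
Set $c_0=c_1/4$. If $m\ge64^2$, apply Proposition~\ref{prop:free} with $n=m/64\ge\sqrt m$ and $q=q_m$, and then Lemma~\ref{lem:sparse}. Otherwise the zero network suffices, since $|f_*|\le2\Lambda B$.
\end{proof}

\subsection{Estimation error}
Since $\cK$ contains the constants $\pm1$, its Rademacher complexity is at least $cM^{-1/2}$ for every $G$. The gain from symmetry appears after localization. To localize without losing a logarithm, we choose a subspace by penalized model selection, an idea taken from Birg\'e and Massart~\cite{bm}.

\begin{lemma}\label{lem:noise}
Fix $x_1,\dots,x_M$ and let $(n,t)$ be admissible for $\mu_M$. Let the random vector $\xi\in\R^M$ satisfy $\E e^{\langle\xi,y\rangle}\le e^{|y|^2/2}$ for all $y$. Let $Z\ge0$ be the least number such that
\[
\Big|\frac1{\sqrt M}\sum_j\xi_jf(x_j)\Big|\le Z\|f\|_M+4t\|f\|_\cK\qquad\text{for all }f .
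\]
Then $\E e^{Z^2/8}\le e^{2n}$.
\end{lemma}
\begin{proof}
Identify $f$ with $(f(x_j)/\sqrt M)_j\in\R^M$. For a finite index set $I$, let $\ell(I)=\sum_{i\in I}\ell_i$ and let $\Pi_I$ be the projection onto $V+\sum_{i\in I}E_i$. With an independent standard Gaussian vector $z$,
\[
\E e^{|\Pi_I\xi|^2/4}=\E e^{\langle\xi,\Pi_Iz\rangle/\sqrt2}\le\E e^{|\Pi_Iz|^2/4}=2^{\operatorname{rank}(\Pi_I)/2}\le e^{n+\ell(I)} .
\]
Hence $\E\sum_Ie^{|\Pi_I\xi|^2/4-2\ell(I)}\le e^n\prod_i(1+e^{-\ell_i})\le e^{2n}$.

Let $J$ maximize $|\Pi_I\xi|^2-16\ell(I)$. It exists because only finitely many $I$ have $16\ell(I)\le|\xi|^2$. Comparison with $I=\emptyset$ gives $|\Pi_J\xi|^2/8\le|\Pi_J\xi|^2/4-2\ell(J)$, so $\E e^{|\Pi_J\xi|^2/8}\le e^{2n}$. Comparison with $J\cup\{i\}$ gives, for $\Delta\in V+E_i$,
\[
|\langle\xi-\Pi_J\xi,\Delta\rangle|=|\langle(\Pi_{J\cup\{i\}}-\Pi_J)\xi,\Delta\rangle|\le4\sqrt{\ell_i}\,\|\Delta\|_M .
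\]
Thus $|\langle\xi-\Pi_J\xi,f\rangle|\le4t$ for $f=\phi_\theta$, and so for all $f\in\cK$. It follows that $Z\le|\Pi_J\xi|$.
\end{proof}

We say that the sample has \emph{complexity} $(n,t)$ if $(n,\hat t\,)$ is admissible for $\mu_M$, where $\hat t$ is a function of the inputs with
\[
\PP\big(\hat t^{\,2}>t^2+ns/M\big)\le e^{-s}\qquad\text{for all }s\ge0 .
\]
Proposition~\ref{prop:free} provides such pairs with $\hat t=t$. For bounded densities we can use the orbit geometry at every scale.

\begin{definition}[Effective dimension]
For compact $G\subset O(d)$, $w\in\Sp$ and $l\ge0$, let $p_l(w)=p(w,2^{1-l})$ and $r_l(w)=(2^{-3l}p_l(w))^{1/2}$. Define
\[
N_G(t)=\sum_{l\ge0}2^{ld}\int_\Sp p_l(w)\one\{r_l(w)\ge t\}\,dw,\qquad
\cR_G(M)=\inf_{0<t\le1}\Big\{\frac t{\sqrt M}+\frac{N_G(t)}M\Big\}.
\]
\end{definition}
Here $r_l(w)$ measures the part at scale $2^{-l}$ of an averaged neuron with direction $w$. We have $r_0=1$ and $r_{l+1}\le2^{-3/2}r_l$. By \eqref{eq:p}, $r_l\gtrsim2^{-l(d+3)/2}$, and $r_l(w)\asymp r_l(w')$ when $\dist_G(w,w')\lesssim2^{-l}$. Fix maximal $2^{-l}$-separated sets $U_l\subset\Sp$, and put
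\[
\widetilde N(t)=\sum_l2^l\,\#\{u\in U_l:r_l(u)\ge t\}.
\]

\begin{lemma}\label{lem:N}
For $0<t\le1$ we have $\widetilde N(t/2)\lesssim\widetilde N(t)\asymp N_G(t)$.
\end{lemma}
\begin{proof}
Both $\widetilde N(t)$ and $N_G(t)$ are at least $1$. Fix a large integer $a=a(d)$. For $l\ge a$, send $u\in U_l$ to a nearest $u'\in U_{l-a}$. This map has fibers of size $\lesssim1$, and $r_{l-a}(u')\ge2r_l(u)$. The levels $l<a$ contribute $\lesssim1$. This proves the first bound.

Let $\omega_u(w)=\PP_g(|gw-u|\le2^{1-l})$ for $u\in U_l$, so that $\int\omega_u\,dw\asymp2^{-l(d-1)}$. For each $w$, only $\lesssim1$ points $u$ have $\omega_u(w)>0$, and these satisfy $r_l(u)\asymp r_l(w)$. Moreover $\sum_u\omega_u(w)\asymp p_l(w)$ by \eqref{eq:p}, since a nearest $u$ has $\omega_u(w)\ge p(w,2^{-l})$. Integration gives $N_G(t)\lesssim\widetilde N(c't)$ and $\widetilde N(t)\lesssim N_G(c't)$ for some $c'=c'(d)>0$. The first bound removes the factor $c'$ when $t\le c'$. For $t>c'$ both quantities are $\asymp1$.
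\end{proof}

\begin{lemma}\label{lem:orth}
Let $|\psi|\lesssim1$ be supported in $[-1,1]$ and orthogonal to polynomials of degree less than $d$. Let $Q$ be a polynomial with degree and coefficients $\lesssim1$. If $\frac12\le|w|\le1$, $b\in\R$ and $0<h\le1$, then $F(x)=Q(x)\psi((w\cdot x+b)/h)$ satisfies $\int_\BB(\cG F)^2dx\lesssim h\,p(w,h)$.
\end{lemma}
\begin{proof}
Take a radial $\chi_0\in C_c^\infty$ with $\chi_0\ge\one_\BB$. Then $\int\chi_0(\cG F)^2=\int I(g)\,dg$, where $I(g)=\int\chi_0(x)F(x)F(g^{-1}x)\,dx$. Always $|I(g)|\lesssim h$.

Let $\alpha=\min_\pm|gw\pm w|>h$. Choose orthonormal coordinates with $w$ parallel to $e_1$ and $gw\in\operatorname{span}(e_1,e_2)$. As a function of $x_2$, the factor $\psi((gw\cdot x+b)/h)$ has $d$ vanishing moments and is supported on an interval of length $\lesssim h/\alpha$. The other factors have bounded derivatives in $x_2$. By Taylor's formula the integral in $x_2$ is $\lesssim(h/\alpha)^{d+1}$, and $x_1$ ranges over an interval of length $\lesssim h$. So $|I(g)|\lesssim h(h/\alpha)^{d+1}$. By \eqref{eq:p}, $\PP_g(\alpha\le2^jh)\lesssim2^{jd}p(w,h)$. Summing over $j\ge0$ finishes the proof.
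\end{proof}

The next proof expands the neurons in their parameters, as Siegel and Xu~\cite{sx} do for smoothly parameterized dictionaries.

\begin{proposition}\label{prop:dens}
Let $G\subset O(d)$, let $\mu\le\kappa\vol$ on $\BB$, and let $0<t\le1$. Then the sample has complexity $(n,t')$ for some $n\lesssim N_G(t)$ and $t'\lesssim t+\sqrt{n/M}$.
\end{proposition}
\begin{proof}
Choose $\varphi\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,d+1$. Let $\Phi=\relu*\varphi$ and $\psi_0=\relu-\Phi$. Then $\psi_0$ is supported in $[-1,1]$ and $\psi_0''=\delta_0-\varphi$. So both $\psi_0$ and $\Phi^{(d+2)}=\varphi^{(d)}$ satisfy the hypothesis of Lemma~\ref{lem:orth}.

Given $\theta=(w,b)$ and $h=2^{-l}$, choose $z_l\in U_l\times(h\mathbb Z\cap[-1,1])$ with $\dist_G(\theta,z_l)\le h$, and replace $\theta$ by its translate nearest to $z_l$. With $\zeta(x)=(\theta(x)-z_l(x))/h$, define
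\[
T_l\theta=h\,\cG\sum_{j=0}^{d+1}\frac{\zeta^j}{j!}\Phi^{(j)}(z_l(\cdot)/h).
\]
This function lies in a space $F_{l,z_l}$ of dimension $\lesssim1$. With $\theta_s=z_l+s(\theta-z_l)$, Taylor's formula gives
\[
\phi_\theta-T_l\theta=h\,\cG\psi_0(\theta(\cdot)/h)+h\int_0^1\frac{(1-s)^{d+1}}{(d+1)!}\cG\big[\zeta^{d+2}\varphi^{(d)}(\theta_s(\cdot)/h)\big]\,ds .
\]
Put $T_{-1}\theta=0$. Give $\Delta_i=T_l\theta-T_{l-1}\theta$ the index $i=(l,z_l,z_{l-1})$ and the space $E_i=F_{l,z_l}+F_{l-1,z_{l-1}}$, omitting $z_{-1}$ when $l=0$. Write $r_i=r_l(u)$, where $z_l=(u,b')$. Lemma~\ref{lem:orth} and \eqref{eq:p} show that
\[
\phi_\theta=\sum_i\Delta_i,\qquad\|\Delta_i\|_\mu\lesssim r_i\asymp r_l(w),\qquad\|\Delta_i\|_\infty\lesssim2^{-l}.
\]

Let $V$ be the sum of the $E_i$ with $r_i\ge t$, so that $\dim V\lesssim\widetilde N(t)$. For the other indices define $j_i\ge1$ by $2^{-j_i}t\le r_i<2^{1-j_i}t$. By Lemma~\ref{lem:N}, at most $C_d^j\widetilde N(t)$ indices have $j_i=j$. With $\ell_i=C_d'j_i$ and $C_d'$ large, we get $\sum e^{-\ell_i}\lesssim\widetilde N(t)$. We can therefore take $n$ to be any sufficiently large multiple of $N_G(t)$. The lower bound on $r_l$ gives $\ell_i\lesssim l+1$. Since $r_l(w)$ decays geometrically, each value of $j_i$ occurs $\lesssim1$ times for a fixed $\theta$. Thus $\sum_i\sqrt{\ell_i}\,r_i\lesssim t$ over the remaining indices of $\theta$.

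It remains to pass to $\mu_M$. Take an Auerbach basis of $E_i$ for the norm $\max\{\|\cdot\|_\mu/r_i,\,2^l\|\cdot\|_\infty\}$. A fixed multiple $H_i$ of the sum of the absolute values of its elements satisfies $|\Delta_i|\le H_i$ for all $\theta$, with $\|H_i\|_\mu\lesssim r_i$ and $\|H_i\|_\infty\lesssim2^{-l}$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-s}$,
\[
\|H_i\|_M^2\le2\|H_i\|_\mu^2+\|H_i\|_\infty^2\frac{\ell_i+\log n+s}M\qquad\text{for all }i .
\]
Let $\hat t$ be the supremum over $\theta$ of $\sum_i\sqrt{\ell_i}\|H_i\|_M$, summed over the remaining indices of $\theta$. On this event, $\hat t^{\,2}\le C'(t^2+(n+s)/M)$ with $C'=C'(d,\kappa)$. Take $n\ge C'$ and $t'^2=C'(t^2+n/M)$.
\end{proof}

\subsection{Generalization error}
We use one standard comparison between empirical and population norms.

\begin{lemma}[{\cite[Theorem~14.1]{wain}}]\label{lem:wain}
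Let $\mathcal F$ be star-shaped and uniformly bounded by $b$. With independent signs $\xi_j$, put $\mathfrak R(s)=\E\sup\{|\frac1M\sum_j\xi_jf(x_j)|:f\in\mathcal F,\ \|f\|_\mu\le s\}$. If $s>0$ and $\mathfrak R(s)\le s^2/b$, then with probability at least $1-Ce^{-cMs^2/b^2}$, every $f\in\mathcal F$ satisfies $\|f\|_\mu^2\le2\|f\|_M^2+s^2$.
\end{lemma}

\begin{proposition}\label{prop:oracle}
Suppose Assumption~\ref{as:noise} holds and the sample has complexity $(n,t)$. For $\delta\in(0,1)$ and $\lambda>0$ put
\[
\beta=\frac t{\sqrt M}+\frac{n+\log(2/\delta)}M,\qquad K=\max\{1,\beta/\lambda\}.
\]
With probability at least $1-\delta$, we have $\hat t^{\,2}\le t^2+n\log(3/\delta)/M$ and, for all $\Theta_0$ with $\|\Theta_0\|_\cP^2\le2B^2$,
\[
\|\hat f-f_*\|_\mu^2\le CK^3\Lambda^4\big(\|f_m^G(\cdot;\Theta_0)-f_*\|_M^2+B^2\lambda\big).
\]
\end{proposition}
\begin{proof}
Take $\mathcal F=\cK$ and $b=2$. By symmetrization and contraction, the supremum of $\|f\|_M^2$ over $f\in\cK$ with $\|f\|_\mu\le s$ has mean at most $s^2+C\mathfrak R(s)$. Apply Lemma~\ref{lem:noise} to the signs, conditionally on the inputs. Since $\E Z^2\le16n$ and $\E\hat t^{\,2}\le t^2+n/M$,
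\[
\mathfrak R(s)\le4\sqrt\beta\,\big(s^2+C\mathfrak R(s)\big)^{1/2}+C\beta .
\]
Hence $\mathfrak R(s)\le C(s\sqrt\beta+\beta)$, and Lemma~\ref{lem:wain} applies with $s=C\sqrt\beta$. By homogeneity, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:transfer}
\|f\|_\mu^2\le2\|f\|_M^2+C\beta\|f\|_\cK^2\qquad\text{for all }f .
\end{equation}

Next apply Lemma~\ref{lem:noise} to the noise, again conditionally. With probability at least $1-2\delta/3$, the stated bound on $\hat t$ holds and $Z^2\le16n+8\log(3/\delta)$. Then $Z^2/M$ and $\hat t/\sqrt M$ are at most $CK\lambda$. Write
\[
f_0=f_m^G(\cdot;\Theta_0),\qquad\alpha=\|f_0-f_*\|_M,\qquad D=\|\hat f-f_*\|_M,\qquad Q=\|\hat\Theta\|_\cP .
\]
By \eqref{eq:est} and \eqref{eq:hull},
\begin{align*}
D^2+\lambda Q^2&\le\alpha^2+3B^2\lambda+\frac2M\sum_j\varepsilon_j(\hat f-f_0)(x_j)\\
&\le\alpha^2+3B^2\lambda+C\sqrt{K\lambda}\,(D+\alpha)+CK\lambda\Lambda(Q+B).
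\end{align*}
Young's inequality yields $D^2+\lambda Q^2\le C(\alpha^2+K^2\Lambda^2B^2\lambda)$. Finally, apply \eqref{eq:transfer} to $\hat f-f_*$, whose gauge is at most $\Lambda(Q+B)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Arbitrary input distribution]\label{thm:gen}
Suppose Assumptions~\ref{as:act} and~\ref{as:noise} hold, and let $q_k=\min\{|G|,k^{c_0/d^3}\}$. Let $m,M\ge1$, $\delta\in(0,1)$ and
\[
\lambda\ge(q_MM)^{-\frac{d+3}{2d+3}}+\frac{\log(2/\delta)}M .
\]
Then with probability at least $1-\delta$,
\[
\int_\Omega|\hat f-f_*|^2\,d\mu\le d^C\gamma^6\big(1+\|f_*\|_{\mathcal B_\Gamma}\big)^2\Big[(q_mm)^{-\frac{d+3}d}+\lambda\Big].
\]
\end{theorem}
\begin{proof}
Let $q=q_M$ and $n=(qM)^{d/(2d+3)}/q$. Then $n\ge M^{2/7}/q\ge M^{1/4}$, so $q\le n^{c_1/d^3}$. Proposition~\ref{prop:free} with $\nu=\mu_M$ shows that the sample has complexity $(n,t)$, where
\[
\frac nM=(qM)^{-\frac{d+3}{2d+3}},\qquad\frac t{\sqrt M}=d^C(qM)^{-\frac{d+3}{2d+3}} .
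\]
Thus $K\le d^C$ in Proposition~\ref{prop:oracle}. Take $\Theta_0$ from Theorem~\ref{thm:app} with $\nu=\mu_M$.
\end{proof}

\begin{theorem}[Bounded density]\label{thm:dens}
Suppose Assumptions~\ref{as:act} and~\ref{as:noise} hold with $\Omega=\BB$, $G\subset O(d)$ and $\mu\le\kappa\vol$. There is a constant $C_{d,\kappa}$, independent of $G$, such that if $m\ge C_{d,\kappa}M\cR_G(M)$ and $\lambda\ge\cR_G(M)+\log(2/\delta)/M$, then with probability at least $1-\delta$,
\[
\int_\Omega|\hat f-f_*|^2\,d\mu\le C_{d,\kappa}\,\gamma^6\big(1+\|f_*\|_{\mathcal B_\Gamma}\big)^2\lambda .
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:dens} with a value of $t$ that attains $\cR_G(M)$ within a factor $2$. The sample has complexity $(n,t')$ with $n\lesssim M\cR_G(M)$ and $t'\lesssim\sqrt M\cR_G(M)$. So $K\lesssim1$ in Proposition~\ref{prop:oracle}, and $m\ge64n$ if $C_{d,\kappa}$ is large. On the event of that proposition, $\hat t^{\,2}/m\le t'^2/m+\log(3/\delta)/M\lesssim\lambda$. Take $\Theta_0$ from Lemma~\ref{lem:sparse} with $\nu=\mu_M$.
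\end{proof}

Theorem~\ref{thm:gen} compares with the generalization theorem of \cite{yz} as follows.
\begin{itemize}
\item \textbf{Sample size.} For finite $G$ and $M\ge|G|^{d^3/c_0}$, the statistical term is $(|G|M)^{-(d+3)/(2d+3)}$, for every $\mu$. The choice of $\lambda$ does not require knowledge of $f_*$ or $\mu$.
\item \textbf{Width.} For $m\ge|G|^{d^3/c_0}$, the term $\delta_{G,\Gamma,\sigma}/m$ is replaced by $(|G|m)^{-1-3/d}$. This gain holds for every $\Gamma$ and $\sigma$, including those with $\delta_{G,\Gamma,\sigma}=1$.
\item \textbf{Dimension.} Our constant is polynomial in $d$, whereas that of \cite{yz} is logarithmic. The earlier bound can therefore be smaller when $m$ or $M$ is below a power of $d$.
\end{itemize}

\subsection{Minimax lower bounds}\label{sec:lower}
In this subsection $\Omega=\BB$, $G\subset O(d)$, and $\Gamma$ contains all probability measures. The noise is independent of the input and has density $\cos^2(\pi y/2)$ on $(-1,1)$, so it satisfies both Assumption~\ref{as:noise} and the noise condition of \cite{yz}. Let $\chi$ be the law of the mean of $4d$ independent uniform points of $\BB$.

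\begin{theorem}\label{thm:lower}
Let $\sigma$ satisfy Assumption~\ref{as:act} and not be affine. In each case below, for every estimator $\tilde f$ there is a $G$-invariant $f_*$ with $\|f_*\|_{\mathcal B_\Gamma}\le1$ such that the stated bound holds with probability at least $1/8$.
\begin{enumerate}
\item[(i)] If $G$ is finite, $M\ge|G|^7$ and $\mu=\chi$, then $\|\tilde f-f_*\|_\mu^2\ge c_\sigma d^{-C}(|G|M)^{-\frac{d+3}{2d+3}}$.
\item[(ii)] If $G$ is compact, $M\ge1$ and $\kappa^{-1}\vol\le\mu\le\kappa\vol$ on $\BB$, then $\|\tilde f-f_*\|_\mu^2\ge c_{d,\kappa,\sigma}\cR_G(M)$.
\end{enumerate}
\end{theorem}

We first bound the norm of a ridge function. The argument uses the reproducing formula that underlies the ridgelet transform \cite{candes}.

\begin{lemma}\label{lem:ridge}
Let $\sigma$ be as in Theorem~\ref{thm:lower}. For $F\in C_c^\infty(-2,2)$, $u\in\Sp$ and $L\ge1$,
\[
\|\cG[F(u\cdot x)]\|_{\mathcal B_\Gamma}\le C_\sigma\sqrt d\,\big(L^2\|F\|_{L^1}+L^{-1}\|F'''\|_{L^1}\big).
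\]
\end{lemma}
\begin{proof}
By reweighting, $\|f\|_{\mathcal B_\Gamma}$ is the infimum of $\int(\|w\|_1+|b|+1)\,d|\pi|$ over signed measures $\pi$ with $f=\int\sigma(w\cdot x+b)\,d\pi$. In particular it is subadditive. Since $\|w\|_1\le\sqrt d|w|$, it suffices to bound the Euclidean cost $\int(|w|+|b|+1)\,d|\pi|$, which averaging over $G$ does not increase.

As $\sigma$ is continuous and not affine, some second difference $\tau=\sigma(\cdot+a)-2\sigma+\sigma(\cdot-a)$ is nonzero. Assumption~\ref{as:act} and Fatou's lemma give $\|\tau\|_{L^1}\le\gamma a^2$. Choose a real $\Psi$ with $\hat\Psi\in C_c^\infty(\R\setminus\{0\})$ and $\int_0^\infty\hat\tau(\pm s)\hat\Psi(\pm s)\,ds/s=1$. With $\Psi_s=s^{-1}\Psi(\cdot/s)$, Fourier inversion gives
\[
F(y)=\int_0^\infty\!\!\int_\R\tau\Big(\frac{y-b}s\Big)(\Psi_s*F)(b)\,db\,\frac{ds}{s^2}.
\]
The cost is at most $C_\sigma\int_0^\infty I(s)s^{-2}ds$, where $I(s)=\int(1+\frac{1+|b|}s)|\Psi_s*F(b)|\,db$. For $s\ge1$ we have $I(s)\le C_\sigma\|F\|_{L^1}$. For $s\le1$ we have $I(s)\le C_\sigma s^{-1}\min\{\|F\|_{L^1},s^3\|F'''\|_{L^1}\}$, because $\Psi$ is the third derivative of a Schwartz function. Splitting the integral at $s=1/L$ proves the lemma.
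\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: almost orthogonal invariant waves.} The marginals of the uniform law on $\BB$ have densities of total variation at most $2\sqrt d$. So the characteristic function of $\chi$ satisfies $0\le\hat\chi(\xi)\le(8d^{3/2}/|\xi|)^{4d}$. Also $\hat\chi\ge\cos1>\frac12$ on $\BB$. Let $\cas=\cos+\sin$ and $k_\xi=\cG\cas(\xi\cdot x)$. As $\chi$ is radial,
\[
\langle k_\xi,k_{\xi'}\rangle_\chi=\int\hat\chi(\xi-g\xi')\,dg .
\]
Decomposing into dyadic shells and using \eqref{eq:p}, we get
\begin{gather}
\tfrac12p(\xi,1)\le\|k_\xi\|_\chi^2\le d^{Cd}p(\xi,1),\label{eq:diag}\\
0\le\langle k_\xi,k_{\xi'}\rangle_\chi\le d^{Cd}\dist_G(\xi,\xi')^{-3d}\min\{p(\xi,1),p(\xi',1)\}\quad\text{if }\dist_G(\xi,\xi')\ge1 .\notag
\end{gather}
Put $e_\xi=k_\xi/\|k_\xi\|_\chi$. For an $R$-separated set of frequencies, the off-diagonal row sums of the Gram matrix of $(e_\xi)$ are at most $d^{Cd}\sum_{j\ge0}(C2^j)^d(2^jR)^{-3d}$. Fix an integer $R\le d^C$ for which this is at most $\frac12$. The Gram matrix is then at least $\frac12I$.

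There is $K\ge1$ with $\mu\ge\chi/K$ and $\|e_\xi\|_\mu^2\le K$ for all $\xi$. In case (i) take $K=1$. In case (ii) we can take $K\lesssim1$. Indeed, the density of $\chi$ is bounded, and it is bounded below on $\frac12\BB$, so $\|k_\xi\|_\mu^2\lesssim\|k_{2\xi}\|_\chi^2\lesssim p(2\xi,1)\le p(\xi,1)$.

\emph{Step 2: a hypercube of targets.} Let $\mathcal A$ be a finite nonempty set of pairs $(l,u)$ with $u\in U_l$, and let $t>0$ satisfy
\begin{equation}\label{eq:A}
2^{-3l}p(u,2^{-l-1}/R)\ge t^2\qquad\text{for all }(l,u)\in\mathcal A .
\end{equation}
Consider the frequencies $\xi=Rju$ with $(l,u)\in\mathcal A$ and integers $2^l\le j<2^{l+1}$. They are $R$-separated, and there are $N=\sum_{\mathcal A}2^l$ of them. For $\omega\in\{\pm1\}^N$ let $f_\omega=\epsilon\sum_\xi\omega_\xi e_\xi$.

The terms belonging to one pair $(l,u)$ sum to $\cG[F_0(u\cdot x)]$, where $F_0(y)=\sum_jc_j\cas(Rjy)$. By \eqref{eq:diag} and \eqref{eq:A}, $\|c\|_2\le\sqrt2\,\epsilon2^{-l}/t$. Put $L=R2^{l+1}$. Orthogonality on $[-\pi,\pi]$ gives $\|F_0^{(i)}\|_{L^1(-2,2)}\le CL^i\|c\|_2$ for $i\le3$. Multiply $F_0$ by a fixed cutoff equal to $1$ on $[-1,1]$, apply Lemma~\ref{lem:ridge}, and sum over $\mathcal A$. This gives $\|f_\omega\|_{\mathcal B_\Gamma}\le C_\sigma d^C\epsilon N/t$. So all the $f_\omega$ have norm at most one if
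\[
\epsilon=\min\Big\{\frac1{2\pi\sqrt{KM}},\ \frac t{C_\sigma d^CN}\Big\}.
\]

We now apply Assouad's argument \cite{tsy}. The square root of the noise density has a derivative of squared $L^2$ norm $\pi^2/4$. If $\omega$ and $\omega'$ differ in one coordinate, the squared Hellinger distance between the two sample laws is therefore at most $\pi^2MK\epsilon^2\le\frac14$. Their total variation distance is at most $\frac12$.

Let $f_{\hat\omega}$ be a vertex nearest to $\tilde f$ in $L^2(\mu)$. For uniformly random $\omega$, each coordinate of $\hat\omega$ is wrong with probability at least $\frac14$. So for some $\omega$ the Hamming distance between $\hat\omega$ and $\omega$ has mean at least $N/4$, and it is at least $N/8$ with probability at least $1/8$. On that event Step~1 gives
\begin{equation}\label{eq:ass}
\|\tilde f-f_\omega\|_\mu^2\ge\frac14\|f_{\hat\omega}-f_\omega\|_\mu^2\ge\frac{N\epsilon^2}{16K}\ge\frac{c_\sigma}{d^CK^2}\min\Big\{\frac NM,\frac{t^2}N\Big\}.
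\end{equation}

\emph{Step 3: choice of frequencies.} For (i), put $q=|G|$ and $H=(qM)^{1/(2d+3)}$, and choose $l$ with $H\le2^l<2H$. The balls of radius $2^{-l}$ centered on $GU_l$ cover $\Sp$, so their projections cover a unit ball of dimension $d-1$. Hence $|U_l|\ge2^{l(d-1)}/q$, and we can let $\mathcal A$ consist of $\lceil H^d/(q2^l)\rceil$ pairs of level $l$. Since $H^{d-1}\ge M^{1/7}\ge q$, we have $H^d/q\le N\le3H^d/q$. As $p\ge1/q$, condition \eqref{eq:A} holds with $t^2=1/(8qH^3)$. Both terms of the minimum in \eqref{eq:ass} are then at least $H^{-(d+3)}/24$.

For (ii), let $t_*$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $\widetilde N(t_*)\ge t_*\sqrt M$. By Lemma~\ref{lem:N} and $\widetilde N(1)\lesssim1$, we have $N_G(t_*)\asymp\widetilde N(t_*)\asymp t_*\sqrt M$. Take $\mathcal A=\{(l,u):r_l(u)\ge t_*\}$. Then $N=\widetilde N(t_*)$, and by \eqref{eq:p} condition \eqref{eq:A} holds with $t\asymp t_*$. Both terms of the minimum are $\asymp t_*/\sqrt M+N_G(t_*)/M\ge\cR_G(M)$.
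\end{proof}

\section{Discussion on $\cR_G(M)$}\label{sec:ex}
Theorems~\ref{thm:dens} and~\ref{thm:lower} show that $\cR_G(M)$ is the minimax rate for densities bounded above and below, and that the activation affects only the constants. Since $N_G$ is nonincreasing, $\cR_G(M)\asymp t/\sqrt M$ whenever $N_G(t)\asymp t\sqrt M$. We use this to compute the rate in examples, writing $h=2^{-l}$.

\subsection{Groups whose orbits have equal size}
Let $d=2$ and let $G=C_n$ be the group of rotations by multiples of $2\pi/n$. Then $p_l\asymp1/n+h$. For $t^2\asymp h^3(1/n+h)$ we find $N_G(t)\asymp h^{-2}(1/n+h)$. The balance occurs at $Mh^7\asymp1/n+h$, so uniformly in $n$ and $M$,
\[
\cR_{C_n}(M)\asymp\big(M\min\{n,M^{1/6}\}\big)^{-5/7}.
\]
The effective sample size is $nM$ until $n$ reaches $M^{1/6}$, and further rotations bring no gain. Some cap on $q_M$ in Theorem~\ref{thm:gen} is therefore necessary, although we do not claim that the exponent $c_0/d^3$ is sharp. Nembe~\cite{nembe} finds a similar saturation in covariance estimation.

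For $G=O(d)$ we have $p_l\asymp h^{d-1}$ and $N_G(t)\asymp t^{-2/(d+2)}$. Radial Barron functions thus have minimax rate $M^{-(d+3)/(d+4)}$.

\subsection{Groups with small orbits}
Let $d\ge3$ and let $G=SO(2)$ rotate the first two coordinates. With $s=|(w_1,w_2)|$ we have $p_l(w)\asymp\min\{1,h/s\}$, and $s$ has density $\asymp s$ near $0$. Up to constants, $r_l(w)\ge t$ means that $h^3\ge t^2$ and $s\le h^4/t^2$. Summing over dyadic $h$ gives, for $t\le\frac12$,
\[
N_G(t)\asymp\sum_{t^{2/3}\le h\le1}h^{1-d}\min\{1,h^4/t^2\}\asymp
\begin{cases}t^{-(d-1)/2},&d=3,4,\\ t^{-2}\log(1/t),&d=5,\\ t^{-2(d-2)/3},&d\ge6 .\end{cases}
\]
For $M\ge2$ it follows that
\[
\cR_G(M)\asymp
\begin{cases}M^{-(d+3)/(2d+2)},&d=3,4,\\ M^{-2/3}(\log M)^{1/3},&d=5,\\ M^{-(d+1)/(2d-1)},&d\ge6 .\end{cases}
\]
For $d\le4$ the rate is set by typical directions. For $d\ge6$ it is set by the directions that $G$ fixes, and it equals the rate for Barron functions of $d-2$ variables with no symmetry. At $d=5$ all intermediate orbit sizes contribute equally, and no estimator can avoid the logarithm.

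\end{document}
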